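\documentclass[12pt,journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,mathtools,cite}
\usepackage[final]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\allowdisplaybreaks

\newcommand{\SSp}{\mathcal{S}}
\newcommand{\QSp}{\mathbb{Q}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\psdef}{\mathcal{M}^{+}_{0}}
\newcommand{\hPi}{\widehat\Pi}
\newcommand{\tPi}{\widetilde\Pi}
\newcommand{\cC}{\mathsf{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\df}{\coloneqq}
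\newcommand{\transp}{^{\mathsf{T}}}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\indic}[1]{\mathbf{1}_{#1}}
\DeclareMathOperator{\trace}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\spr}{sp}
\DeclareMathOperator{\sd}{sd}

\begin{document}

\title{When Optimal Sensor Scheduling under Intermittent Observations Has No Gain Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider linear quadratic Gaussian control with sensors that are queried over a lossy Markov network, and show that average cost optimality can force the gain margin to be exactly zero.
Let $\rho$ be the spectral radius of the plant.
Suppose that, under every schedule, some mode on or outside the unit circle stays unobserved for $n$ steps with probability of order at least $\ell^n$, where $\rho^2\ell>1$.
Then, for every optimal linear controller, the loop gains with finite average cost form a set of Hausdorff dimension zero.
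Moreover, an $\epsilon$-optimal linear controller pays at least a negative power of $\epsilon$ when the gain is uniformly distributed on an interval.
Here, linear means that the schedule and the feedback gains do not depend on the measured values.
We assume a finite optimal cost, nondegenerate noise, positive loss rates, a nonresonance condition satisfied by almost every plant, and an irreducible network whose transitions, for instance, do not depend on which sensor transmits.
Resetting the covariance periodically restores a positive margin at an arbitrarily small cost.
For decoupled plants with spectral radii $\rho_i\ge1$, full-state local sensors, and constant loss rates $\lambda_i$, the threshold is exact:
a robust optimal linear controller exists if and only if $(\max_i\rho_i^2)(\max_i\lambda_i)<1$, whereas stabilizability requires only $\max_i\rho_i^2\lambda_i<1$.
When these plants are also fully actuated, we determine the gain intervals over which some linear controller is uniformly stabilizing.
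\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{n} optimal scheduler decides which sensor to query by looking at the error covariance of a Kalman filter.
This covariance is computed from a model of the plant and from the record of packet arrivals, and it is never compared with the data.
One expects a sufficiently small error in the model to be harmless, as it is in any stable time-invariant loop.
We show that this expectation can fail on an open set of loss rates.
The question draws on three lines of work, which we review first.

\subsubsection*{Critical loss rates}
Sinopoli et al.\ \cite{Sinopoli} showed that the mean error covariance of a filter with intermittent observations is bounded below a critical loss rate and unbounded above it.
This rate was computed for nondegenerate plants in \cite{MoSinopoli}, and in general by Park and Sahai \cite{ParkSahai}, who identified the role of eigenvalues whose ratio is a root of unity.
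Prescribed time-based and random schedules are treated in \cite{Marelli}, and the existence of a stabilizing schedule for several plants on Markov channels in \cite{Liu}.
In these works the plant is known exactly.

\subsubsection*{Optimal scheduling}
Wu and Arapostathis \cite{WuAra} solved the linear quadratic Gaussian (LQG) problem with scheduled sensors and reliable links.
Hmedi, Carroll, and Arapostathis \cite{HCA}, whose paper is our starting point, added packet losses and a Markov network that reacts to the queries.
They derived the Bellman equation for the average cost and showed that the optimal policy is stabilizing, as are rolling horizon policies with a long enough horizon.
For a static network they also showed that stability survives small changes in the loss rates.
For independent plants whose sensors transmit local estimates, optimal and index policies are studied in \cite{WuDing}.

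\subsubsection*{Stability margins}
Doyle \cite{Doyle} exhibited a family of LQG problems whose gain margins tend to zero, and \cite{Lee} revisits such examples in the context of learning.
Each member of such a family still has a positive margin.
The best margin attainable by time-invariant feedback was found in \cite{Tannenbaum,KhT}, and it is related to the best convergence rate of first order optimization methods in \cite{UPS}.
Okano and Ishii \cite{OkanoIshii} bound the data rate and the loss rate under which an uncertain plant can be stabilized.
To our knowledge, the margins of optimally scheduled loops with packet losses have not been studied.

\medskip
In this paper, the controller is designed for a nominal model, while the true input is multiplied by an unknown constant $g$.
The simplest example of what can happen is
\begin{equation}\label{E-example}
x^{(1)}_{t+1}\,=\,x^{(1)}_t+g\,u^{(1)}_t+w^{(1)}_t\,,\qquad
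x^{(2)}_{t+1}\,=\,2x^{(2)}_t+g\,u^{(2)}_t+w^{(2)}_t\,,
\end{equation}
with one noisy sensor for each coordinate, and loss rates $\lambda_1=1/2$ and $\lambda_2=1/10$.
Some linear controller stabilizes this system in mean square for all $g\in[1/2,2]$.
Yet every linear controller that is optimal at $g=1$ has infinite average cost for almost every $g$.

Informally, the reason is as follows.
During a long outage of the first sensor, the variance of $x^{(1)}$ grows, and the scheduler returns to the second sensor less and less often.
The model says that one packet brings $x^{(2)}$ back to the noise level.
When $g\ne1$, one packet only reduces it by a fixed factor.
Hence $x^{(2)}$ grows at nearly its open loop rate throughout an outage of the \emph{other} sensor, and the filter does not notice.

We assume nondegenerate noise, positive loss rates, and an irreducible network.
We consider \emph{linear controllers}, whose queries and gains may depend on the whole history of the network, but not on the measured values.
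The optimal controller of \cite{HCA} is of this kind.
Let $\rho$ be the spectral radius of the plant.
For an eigenvector $v$ with eigenvalue $\abs{\mu}\ge1$, let $\ell(v)$ be the smallest geometric rate that a scheduler can achieve for the probability that $v$ remains unobserved.
Stabilizability requires $\abs{\mu}^2\ell(v)<1$.
Our results are the following.
\begin{itemize}
\item
Suppose that the system is stabilizable and nonresonant, and that the sensors which have a given effect on the network jointly detect the plant.
If $\rho^2\ell(v)>1$ for some $v$, then every optimal linear controller has infinite cost for all $g$ outside a set of Hausdorff dimension zero.
No choice of linear feedback repairs this while the scheduler is kept.
Near-optimal linear controllers obey a power law tradeoff between nominal cost and sensitivity (Theorem~\ref{T-main}).
\item
Whenever the system is stabilizable, periodic resetting of the covariance gives controllers that tolerate all small model errors and whose cost is arbitrarily close to optimal (Theorem~\ref{T-reset}).
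\item
For decoupled plants of spectral radius at least one, with full-state local sensors, the threshold is exact.
Here the network must be unaffected by the queries, and one link must be the worst in all its states, as in a static network (Theorem~\ref{T-exact}).
\item
If such decoupled plants are fully actuated, then one inequality decides whether some linear controller stabilizes them uniformly over given intervals of gains.
This holds also for networks that react to the queries (Theorem~\ref{T-best}).
\end{itemize}

The main new ingredient is a structural property of optimal schedules, valid on every sample path:
while the covariance is large, packets are delivered with vanishing frequency (Theorem~\ref{T-rare}).
We combine it with the fact that the closed loop response is a polynomial in $g$ whose degree is at most the number of delivered packets.
The instability we prove is in mean square, and is caused by rare long outages.

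Section~\ref{S2} sets up the model and the hypotheses.
Section~\ref{S3} treats the nominal problem, and Section~\ref{S4} the effect of a gain error.
Decoupled plants are the subject of Section~\ref{S5}, and Section~\ref{S6} lists what remains open.

\subsection{Notation}
The state dimension is $d$, and $\psdef$ is the cone of positive semidefinite $d\times d$ matrices, ordered by $\preceq$.
We write $\abs{\cdot}$ for the Euclidean norm, $\norm{\cdot}$ for the operator norm, and $\rho(\cdot)$ for the spectral radius.
The orthogonal projection onto a subspace $\cK$ is $I_\cK$.
For a function of a network state and a covariance, concavity and monotonicity refer to the covariance.
The symbol $\cC$ stands for a finite constant whose value may change between occurrences.

\section{Plant, Network, and Controller Model}\label{S2}
We use the model of \cite{HCA}, restricted to nondegenerate noise, positive loss rates, and observation matrices that do not depend on the network state.
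The plant is
\begin{equation}\label{E-plant}
X_{t+1}\,=\,AX_t+gBU_t+W_t\,,\qquad X_0\sim\mathcal N(0,\Sigma_0)\,,\quad W_t\sim\mathcal N(0,\Sigma_w)\,,
\end{equation}
where $\Sigma_0\succ0$, and $\Sigma_w\succeq\sigma_wI$ with $\sigma_w>0$.
The nominal gain is $g=1$.

The network state $S_t$ and the query $Q_t$ take values in finite sets $\SSp$ and $\QSp$, and $S_0$ is fixed.
If $(S_t,Q_t)=(s,q)$, then $S_{t+1}$ is drawn from $p_q(s,\cdot)$.
Independently, the packet is lost ($\gamma_{t+1}=0$) with probability $\lambda(s,q)\in(0,1)$.
Otherwise $\gamma_{t+1}=1$, and the controller receives
\begin{equation*}
Y_{t+1}\,=\,C_qX_{t+1}+F_qV_{t+1}\,,\qquad F_qF_q\transp\succ0\,,\quad V_{t+1}\sim\mathcal N(0,I)\,.
\end{equation*}
The variables $X_0$, $W_t$, and $V_t$ are independent of each other and of the randomness of the network.
We set $\underline\lambda\df\min_{s,q}\lambda(s,q)$.

A query with $C_q=0$ is \emph{idle}, and any other query is a \emph{sensor}.
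A sensor $q$ \emph{delivers} at time $t+1$ if $Q_t=q$ and $\gamma_{t+1}=1$.
We let $N_{t,n}$ be the number of deliveries at the times $t+1,\dotsc,t+n$.

\begin{definition}
Let $\cH_t$ be the $\sigma$-field generated by $S_0,\dotsc,S_t$, $\gamma_1,\dotsc,\gamma_t$, and possibly an independent random seed.
A \emph{scheduler} is a sequence of $\cH_t$-measurable queries $Q_t$.
A \emph{linear controller} consists of a scheduler and of inputs
$U_t=\sum_{j\le t}\gamma_jG_{t,j}Y_j$, where the matrices $G_{t,j}$ are $\cH_t$-measurable.
It is \emph{robust} if there exists $\delta>0$ such that $\sup_t\Exp[\abs{X_t}^2+\abs{U_t}^2]<\infty$ whenever it is applied to a plant whose matrices are within $\delta$ of $A$, $B$, and $C_q$, $q\in\QSp$.
\end{definition}

Note that the law of $(S_t,Q_t,\gamma_t)_{t}$ is determined by the scheduler, whatever the true plant may be.
Given a network cost $r\ge0$ and matrices $R,M\succ0$, let
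\begin{equation*}
J_T(g)\,\df\,\frac1T\,\Exp_g\Biggl[\sum_{t=0}^{T-1}\bigl(r(S_t,Q_t)+X_t\transp RX_t+U_t\transp MU_t\bigr)\Biggr]\,,
\qquad J(g)\,\df\,\limsup_{T\to\infty}J_T(g)\,.
\end{equation*}
If the gain is drawn once from a law $\nu$, the cost is $J(\nu)\df\limsup_T\int J_T\,d\nu$.
We let $J^*$ be the infimum of $J(1)$ over linear controllers, and call a controller \emph{optimal} if $J(1)=J^*$.

Let $\cU\subset\RR^d$ be the invariant subspace of $A$ that corresponds to the eigenvalues of modulus at least one.
Let $E$ be the projection along $\cU$ onto the stable subspace.

\begin{assumption}\label{A1}
The following hold:
\begin{itemize}
\item[(i)] $(A,B)$ is stabilizable, and $J^*<\infty$.
\item[(ii)] There are $\vartheta>0$ and an irreducible stochastic matrix $\tilde p$ such that $p_q\ge\vartheta\tilde p$ entrywise for all $q$.
\item[(iii)] For each $q\in\QSp$ and $u\in\cU$, the sequence $(C_qA^tu)_{t\ge0}$ either vanishes identically or has finitely many zeros.
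\item[(iv)] For each sensor $q$ and each nonzero $u\in\cU$, there is a sensor $q'$ with $p_{q'}=p_q$ for which $(C_{q'}A^tu)_{t\ge0}$ does not vanish identically.
\end{itemize}
\end{assumption}

Parts (i) and (ii) are as in \cite{HCA}, and (ii) is in force throughout.
Part (iii) is the nonresonance condition.
By the Skolem--Mahler--Lech theorem \cite{Everest}, it holds for arbitrary sensors if no ratio of two distinct eigenvalues of $A$ on $\cU$ is a root of unity, and hence for almost every $A$.
It also holds if each $\ker C_q$ is invariant under $A$.
Part (iv) says that the sensors which have a given effect on the network jointly detect the plant.
It reduces to joint detectability of all the sensors when the network ignores the queries, or reacts only to whether a transmission takes place.

\subsection{The Kalman filter}
Let $\Xi(\Sigma)\df A\Sigma A\transp+\Sigma_w$, and
\begin{equation}\label{E-Tq}
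\cT_q(\Sigma)\,\df\,\min_{L}\,\bigl\{(I-LC_q)\Xi(\Sigma)(I-LC_q)\transp+LF_qF_q\transp L\transp\bigr\}\,.
\end{equation}
The minimum is in the order $\preceq$, and is attained at the Kalman gain
$L=\Xi C_q\transp(C_q\Xi C_q\transp+F_qF_q\transp)^{-1}$, where $\Xi=\Xi(\Sigma)$.
Thus $\cT_q$ is concave and nondecreasing, $\cT_q\preceq\Xi$, and
\begin{equation}\label{E-unseen}
\Xi(\Sigma)\succeq P\succeq0\ \text{ and }\ C_qP=0\quad\Longrightarrow\quad\cT_q(\Sigma)\succeq P\,.
\end{equation}
The nominal covariance starts at $\hPi_0=\Sigma_0$, and $\hPi_{t+1}$ equals $\cT_{Q_t}(\hPi_t)$ if $\gamma_{t+1}=1$ and $\Xi(\hPi_t)$ otherwise.
The estimate is
\begin{equation}\label{E-filter}
\widehat X_{t+1}\,=\,(I-L_{t+1}C_{Q_t})(A\widehat X_t+BU_t)+L_{t+1}Y_{t+1}\,,\qquad \widehat X_0=0\,,
\end{equation}
where $L_{t+1}$ is the Kalman gain, or $0$ after a loss.
When $g=1$, these are the conditional mean and covariance of the state, so that $\Exp[\trace\hPi_t]\le\Exp_1\abs{X_t}^2$.

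Let $\Phi_{t+1,t}\df(I-L_{t+1}C_{Q_t})A$, and let $\Phi_{t+n,t}$ be the product of $n$ consecutive such matrices.
Fix $\varepsilon_\circ\in(0,1)$ with $\Sigma_0\succeq\varepsilon_\circ I$ and $\cT_q(0)\succeq\varepsilon_\circ I$ for all $q$.
By \eqref{E-Tq},
\begin{equation}\label{E-contract}
\hPi_{t+1}\,\succeq\,\Phi_{t+1,t}\hPi_t\Phi_{t+1,t}\transp+\varepsilon_\circ I\,.
\end{equation}
The pair $Z_t\df(S_t,\hPi_t)$ is a controlled Markov chain on $\cZ\df\SSp\times\psdef$, with transition operator
\begin{equation*}
\widehat\cT_qf(s,\Sigma)\,\df\,\sum_{s'}p_q(s,s')\Bigl(\bigl(1-\lambda(s,q)\bigr)f\bigl(s',\cT_q(\Sigma)\bigr)+\lambda(s,q)f\bigl(s',\Xi(\Sigma)\bigr)\Bigr)\,.
\end{equation*}
This operator preserves the class of concave nondecreasing functions.
Only countably many states can be reached from a given one, so no questions of measurability arise.

\subsection{Outage rates}
The next lemma is a standard fact of risk-sensitive control \cite{HM}.

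\begin{lemma}\label{L-perron}
There exists $h_\circ>0$ with the following property.
For each $\phi\colon\SSp\times\QSp\to[\underline\lambda,1]$, there is a unique $\spr(\phi)\in(0,1]$ for which
\begin{equation}\label{E-perron}
\min_{q\in\QSp}\,\phi(s,q)\sum_{s'}p_q(s,s')h(s')\,=\,\spr(\phi)\,h(s)\,,\qquad s\in\SSp\,,
\end{equation}
has a solution $h\colon\SSp\to[h_\circ,1]$.
Moreover, $\phi\le a\phi'$ implies $\spr(\phi)\le a\spr(\phi')$.
\end{lemma}

\begin{IEEEproof}
Write the left-hand side as $\mathcal Lh(s)$.
For $h\ge0$ we have $\underline\lambda\vartheta\tilde ph\le\mathcal Lh\le\max h$.
Brouwer's theorem, applied on the simplex, gives a nonnegative eigenvector, with eigenvalue $\spr(\phi)\in(0,1]$.
Normalize it so that $\max h=1$.
Iterating $h\ge\underline\lambda\vartheta\tilde ph$ and using irreducibility, we obtain $h\ge h_\circ$, with $h_\circ$ independent of $\phi$.
By monotonicity, $\mathcal L^n1$ lies between $h_\circ\spr(\phi)^n$ and $h_\circ^{-1}\spr(\phi)^n$, which implies the other claims.
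\end{IEEEproof}

\begin{definition}
A \emph{mode} is a pair $(\mu,v)$ with $v\in\mathbb C^d$, $\abs{v}=1$, $Av=\mu v$, and $\abs{\mu}\ge1$.
Its \emph{outage rate} is $\ell(v)\df\spr(\lambda_v)$, where $\lambda_v(s,q)=\lambda(s,q)$ if $C_qv\ne0$, and $\lambda_v(s,q)=1$ otherwise.
We let $D_{t,j}$ be the event that no sensor with $C_qv\ne0$ delivers at the times $t+1,\dotsc,t+j$.
\end{definition}

For a static network, $\ell(v)$ is the smallest loss rate among the sensors that see $v$.

\begin{lemma}\label{L-outage}
Let $(\mu,v)$ be a mode, let $\ell=\ell(v)$, and let $h$ solve \eqref{E-perron} for $\lambda_v$.
Under any scheduler, $\ell^{-j}h(S_{t+j})\indic{D_{t,j}}$, $j\ge0$, is an $\cH_{t+j}$-submartingale, and
\begin{equation}\label{E-growth}
\trace\hPi_{t+j}\,\ge\,\sigma_w\sum_{i=0}^{j-1}\abs{\mu}^{2i}\quad\text{on }D_{t,j}\,.
\end{equation}
If $J^*<\infty$, then $\abs{\mu}^2\ell<1$.
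\end{lemma}

\begin{IEEEproof}
The first claim follows from \eqref{E-perron}.
The matrix $P_v=\operatorname{Re}(vv^*)$ has trace one and satisfies $AP_vA\transp=\abs{\mu}^2P_v$ and $\Sigma_w\succeq\sigma_wP_v$.
So \eqref{E-growth} follows from \eqref{E-unseen} by induction.
The events $D_{T-j,j}$ decrease in $j$, and the first claim gives $\Prob(D_{T-j,j})\ge h_\circ\ell^j$.
Therefore $\Exp[\trace\hPi_T]\ge\sigma_wh_\circ\sum_{j=1}^T\abs{\mu}^{2j-2}\ell^j$, which tends to infinity if $\abs{\mu}^2\ell\ge1$.
\end{IEEEproof}

\section{The Nominal Control Problem}\label{S3}
In this section $g=1$, and Assumption~\ref{A1}\,(i) holds.
Let $\Pi^*\succ0$ and $K^*$ solve the Riccati equations
\begin{equation*}
\Pi^*=R+A\transp\Pi^*(A-BK^*)\,,\qquad K^*=(M+B\transp\Pi^*B)^{-1}B\transp\Pi^*A\,,
\end{equation*}
so that $A-BK^*$ is stable.
Define
\begin{equation*}
\tPi\df(K^*)\transp(M+B\transp\Pi^*B)K^*\,,\qquad
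c_q(s,\Sigma)\df r(s,q)+\trace(\tPi\Sigma)\,,\qquad
\Gamma\df\sum_{j=0}^{d-1}\underline\lambda^j(A^j)\transp\tPi A^j\,.
\end{equation*}
If $u\transp\Gamma u=0$, then $K^*A^ju=0$ for all $j$, and hence $A^ju=(A-BK^*)^ju\to0$.
Thus $\Gamma$ is positive definite on $\cU$, and $\Gamma+E\transp E\succ0$.

For $f\colon\cZ\to\RR$, the \emph{residual} of a query and the average residual of a scheduler are
\begin{equation*}
\Delta_f(z,q)\df c_q(z)+\widehat\cT_qf(z)-\min_{q'}\bigl\{c_{q'}(z)+\widehat\cT_{q'}f(z)\bigr\}\,,\qquad
\bar\Delta_f\df\liminf_{T\to\infty}\frac1T\sum_{t<T}\Exp\bigl[\Delta_f(Z_t,Q_t)\bigr]\,.
\end{equation*}

\subsection{The Bellman equation}
The following is a version of \cite[Theorem~3.2]{HCA}.
Since $\tPi$ is singular in general, and we need bounds in terms of the full trace, we include a proof.
The use of concavity in the vanishing discount argument comes from \cite{WuAra,HCA}.

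\begin{theorem}\label{T-bellman}
There exist $\varrho^*\ge0$ and a concave nondecreasing function $f^*$, with $0\le f^*(s,\Sigma)\le\cC(1+\trace\Sigma)$, such that
\begin{equation}\label{E-bellman}
f^*+\varrho^*\,=\,\min_{q\in\QSp}\,\bigl\{c_q+\widehat\cT_qf^*\bigr\}\,.
\end{equation}
Let $q^*$ be a selector from the minimizer. Then the following hold:
\begin{itemize}
\item[(a)] $J^*=\varrho^*+\trace(\Pi^*\Sigma_w)$, and the controller $Q_t=q^*(Z_t)$, $U_t=-K^*\widehat X_t$ is optimal.
Every linear controller satisfies $\bar\Delta_{f^*}\le J(1)-J^*$.
\item[(b)] Under $q^*$, starting from any $(s,\Sigma)$, we have $\sum_{t\le n}\Exp[\trace\hPi_t]\le\cC(n+\trace\Sigma)$ for all $n\ge1$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
Let $f_\alpha$ be the optimal $\alpha$-discounted cost for the running cost $c_q$, where $\alpha\in[1/2,1)$.
It is the increasing limit of the discounted value iteration started at $0$.
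Hence it is concave and nondecreasing, and solves the discounted Bellman equation.
Let $m_\alpha=f_\alpha(s_\alpha,0)$ be its least value.
Since $J^*<\infty$, some scheduler satisfies $\sum_{t<T}\Exp[c_{Q_t}(Z_t)]\le\cC T$, and so $(1-\alpha)m_\alpha\le\cC$.

Fix $s\in\SSp$.
By Assumption~\ref{A1}\,(ii), there is $1\le j\le\abs{\SSp}$ such that, under any scheduler, the network moves from $s_\alpha$ to $s$ in $j$ steps with probability at least a constant $p_\circ>0$.
Since $\hPi_j\succeq\varepsilon_\circ I$, iterating the discounted equation $j$ times gives
\begin{equation*}
m_\alpha\,\ge\,\alpha^j\Bigl(m_\alpha+p_\circ\bigl(f_\alpha(s,\varepsilon_\circ I)-m_\alpha\bigr)\Bigr)\,.
\end{equation*}
Thus $f_\alpha(s,\varepsilon_\circ I)-m_\alpha\le\cC$.
The map $a\mapsto f_\alpha(s,aI)-m_\alpha$ is concave and nonnegative, and $\Sigma\preceq(\varepsilon_\circ+\trace\Sigma)I$.
It follows that $0\le f_\alpha-m_\alpha\le\cC(1+\trace\Sigma)$, uniformly in $\alpha$.
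By Tychonoff's theorem, $(f_\alpha-m_\alpha,(1-\alpha)m_\alpha)$ has a pointwise cluster point $(f^*,\varrho^*)$ as $\alpha\to1$.
The equation at any state involves finitely many values of $f_\alpha$, so \eqref{E-bellman} holds.
Concavity, monotonicity, and the bounds pass to the limit.

For part (a), let $\abs{u}_*^2\df u\transp(M+B\transp\Pi^*B)u$.
For a controller with finite second moments, completing the square gives
\begin{equation}\label{E-square}
TJ_T(1)=T\trace(\Pi^*\Sigma_w)+\sum_{t<T}\Exp\bigl[r(S_t,Q_t)+\abs{U_t+K^*X_t}_*^2\bigr]
+\Exp\bigl[X_0\transp\Pi^*X_0-X_T\transp\Pi^*X_T\bigr]\,.
\end{equation}
The $t$th term of the sum is at least $\Exp[c_{Q_t}(Z_t)]$, with equality if $U_t=-K^*\widehat X_t$.
By \eqref{E-bellman},
\begin{equation}\label{E-tele}
\sum_{t<T}\Exp\bigl[c_{Q_t}(Z_t)\bigr]\,=\,T\varrho^*+\sum_{t<T}\Exp\bigl[\Delta_{f^*}(Z_t,Q_t)\bigr]+f^*(Z_0)-\Exp\bigl[f^*(Z_T)\bigr]\,.
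\end{equation}
Hence the controller in (a) costs at most $\varrho^*+\trace(\Pi^*\Sigma_w)$.
For any controller with $J(1)<\infty$, we have $\Exp\abs{X_T}^2=o(T)$ along a subsequence, and $\Exp[f^*(Z_T)]\le\cC(1+\Exp\abs{X_T}^2)$.
Taking limits along this subsequence gives $J(1)\ge\varrho^*+\trace(\Pi^*\Sigma_w)+\bar\Delta_{f^*}$, which proves (a).

For part (b), note that $j$ consecutive losses have conditional probability at least $\underline\lambda^j$.
Therefore $\Exp[\trace(\Gamma\hPi_t)]\le\sum_{j<d}\Exp[\trace(\tPi\hPi_{t+j})]$.
By \eqref{E-tele}, the sum of these terms over $t\le n$ is at most $\cC(n+\trace\Sigma)$.
The same bound holds for $\sum_{t\le n}\trace(E\hPi_tE\transp)$, because $\hPi_t\preceq\Xi^t(\Sigma)$ and $EA^t$ decays geometrically.
The claim follows from $\Gamma+E\transp E\succ0$.
\end{IEEEproof}

\subsection{The value function at large covariances}
The value iteration is given by $\varphi_0=0$ and $\varphi_{n+1}=\min_q\{c_q+\widehat\cT_q\varphi_n\}$.
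A \emph{rolling horizon scheduler} of order $n$ always chooses a minimizer of $c_q+\widehat\cT_q\varphi_n$, so that $\bar\Delta_{\varphi_n}=0$.

We say that a sequence $P_k\in\psdef$ \emph{fills} a nonzero subspace $\cK$ if $P_k$ has range $\cK$, and $P_k\succeq a_kI_\cK$ with $a_k\to\infty$.

\begin{definition}
A function $f\colon\cZ\to[0,\infty)$ is \emph{regular} if, for every $s\in\SSp$, the following hold:
\begin{itemize}
\item[(R1)] $f$ is concave and nondecreasing, and $f(s,\Sigma)\le\cC(1+\trace\Sigma)$.
\item[(R2)] $f(s,\Sigma)-f(s,\Sigma')\ge\trace\bigl(\Gamma(\Sigma-\Sigma')\bigr)$ whenever $\Sigma\succeq\Sigma'$.
\item[(R3)] If $P_k$ fills a subspace and $b>0$, then $f(s,P_k+bI)-f(s,P_k)=o(\trace P_k)$.
\end{itemize}
\end{definition}

In (R3) it matters that the subspace is fixed.
A bounded amount of noise can have a large effect on the estimate of a direction that is almost invisible to a sensor.

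\begin{lemma}\label{L-noise}
Let $\Psi$ be a composition of $m$ maps, each equal to $\Xi$ or to some $\cT_q$.
If $P_k$ fills $\cK$ and $b>0$, then $\trace\Psi(P_k+bI)-\trace\Psi(P_k)=o(\trace P_k)$.
\end{lemma}

\begin{IEEEproof}
Write $P=P_k$.
Let the initial state be the sum of independent Gaussian vectors $\xi\sim\mathcal N(0,P)$ and $\xi'\sim\mathcal N(0,bI)$.
With zero input, the stacked measurements are $y=O\xi+n_1$, and the final state is $A^m\xi+n_2$.
Here $O$ is a fixed matrix, and $(n_1,n_2)$ is independent of $\xi$, with a covariance that does not depend on $k$.

Let $G=PO\transp(OPO\transp)^{\dagger}$, where $\dagger$ denotes the pseudoinverse.
Then $GO\xi=\Exp[\xi\,|\,O\xi]$, and so $G(OPO\transp)G\transp\preceq P$.
The range of $OPO\transp$ is $\mathcal R=O\cK$, and $G=GI_{\mathcal R}$.
Also $OPO\transp\succeq a_kOI_\cK O\transp\succeq a_k\cC^{-1}I_{\mathcal R}$.
Therefore $\trace(GG\transp)\le\cC\trace P/a_k$.

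Let $P^\circ=\Cov(\xi\,|\,O\xi)$.
The error of the estimator $A^mGy$ is the sum of the independent terms $A^m(\xi-GO\xi)$ and $n_2-A^mGn_1$.
Hence
\begin{equation*}
\trace\Psi(P+bI)\,\le\,\trace\bigl(A^mP^\circ(A^m)\transp\bigr)+\cC\,(1+\trace P/a_k)\,.
\end{equation*}
On the other hand, revealing all the noise shows that $\Psi(P)\succeq A^mP^\circ(A^m)\transp$.
Since $\Psi$ is nondecreasing and $\trace P\ge a_k\to\infty$, the result follows.
\end{IEEEproof}

\begin{lemma}\label{L-regular}
The function $f^*$ is regular, and so is $\varphi_n$ for each $n\ge d$.
\end{lemma}

\begin{IEEEproof}
Property (R1) is part of Theorem~\ref{T-bellman} for $f^*$, and follows by induction for $\varphi_n$.
For (R2), use at $\Sigma'$ the query that is optimal at $\Sigma$, and discard the nonnegative difference that corresponds to a received packet.
This gives
\begin{equation*}
f^*(s,\Sigma)-f^*(s,\Sigma')\,\ge\,\trace\bigl(\tPi(\Sigma-\Sigma')\bigr)
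+\underline\lambda\,\min_{s'}\bigl\{f^*(s',\Xi(\Sigma))-f^*(s',\Xi(\Sigma'))\bigr\}\,.
\end{equation*}
Since $\Xi(\Sigma)-\Xi(\Sigma')=A(\Sigma-\Sigma')A\transp$, iterating $d$ times gives (R2).
The same argument applies to $\varphi_n$.

For (R3), let $\Sigma_t$ be the covariance under the optimal policy started at $(s,P_k)$.
Let $\Sigma_t'\succeq\Sigma_t$ be the covariance obtained from $P_k+bI$ with the same queries and losses.
There are finitely many compositions of a given length, so Lemma~\ref{L-noise} gives $\Exp[\trace(\Sigma'_t-\Sigma_t)]=o(\trace P_k)$ for each fixed $t$.
This proves (R3) for $\varphi_n$.
For $f^*$, iterate \eqref{E-bellman} $m$ times, with equality along $\Sigma_t$ and inequality along $\Sigma'_t$.
Since $f^*\ge0$, we obtain
\begin{align*}
f^*(s,P_k+bI)-f^*(s,P_k)&\,\le\,\sum_{t<m}\Exp\bigl[\trace\bigl(\tPi(\Sigma'_t-\Sigma_t)\bigr)\bigr]+\Exp\bigl[f^*(S_m,\Sigma'_m)\bigr]\\
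&\,\le\,\cC\,\Exp[\trace\Sigma_m]+o(\trace P_k)\,,
\end{align*}
with $\cC$ independent of $m$.
Average over $m=1,\dotsc,n$ and apply Theorem~\ref{T-bellman}\,(b).
The left-hand side divided by $\trace P_k$ then has upper limit at most $\cC/n$, and $n$ is arbitrary.
\end{IEEEproof}

\subsection{Deliveries are rare while the covariance is large}
We now come to the structural result on which the paper rests.
A \emph{path} is any sequence $(Z_t,Q_t,\gamma_{t+1})_{t\ge0}$ that obeys the covariance recursion with $\hPi_0=\Sigma_0$.

\begin{theorem}\label{T-rare}
Grant Assumption~\ref{A1}, and let $f$ be regular.
For every $\eta>0$ there exists $k\in\NN$ with the following property.
If a path satisfies
\begin{equation}\label{E-hyp}
\trace\hPi_j\,\ge\,k\quad\text{and}\quad\Delta_f(Z_j,Q_j)\,\le\,\tfrac1k\trace\hPi_j\qquad\text{for }t\le j<t+n\,,
\end{equation}
then $N_{t,n}\le\eta n+k$.
\end{theorem}

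\begin{IEEEproof}
Suppose that the claim fails for some $\eta$.
Then for each $k$ there is a segment of a path, of length $n_k>k$, which satisfies \eqref{E-hyp} and contains more than $\eta n_k$ deliveries.

\emph{Step 1: A recurrent limit pattern.}
Write the $k$th segment as a word, whose letter at each time is the sensor that delivers at that time, or a blank.
Repeat this word periodically, and take the uniform distribution on its shifts.
Along a subsequence, these measures converge weakly to a shift-invariant measure on two-sided sequences, under which a blank has probability at most $1-\eta$.
By Poincar\'e's recurrence theorem, its support contains a sequence $\omega=(\omega_t)_{t\in\mathbb Z}$, not entirely blank, in which every word that occurs does so infinitely often in both directions.

Each finite word of $\omega$ has positive measure, so it occurs inside the $k$th segment for all large $k$.
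After moving the origin of time in each segment, we may therefore assume that, for each $t\in\mathbb Z$ and all large $k$, the $k$th segment contains the time $t$ and has the letter $\omega_t$ there.
From now on times are fixed, the index $k$ is suppressed, and all asymptotic statements refer to $k\to\infty$.
We view $\hPi_t$ as $\Cov(X_t\,|\,\cY_t)$ for the plant with zero input, where $\cY_t$ denotes the measurements delivered along the path up to time $t$.

Define
\begin{equation*}
\cK\,\df\,\bigl\{u\in\cU\colon C_qA^tu=0\ \text{for all $t\ge0$ and all sensors $q$ that occur in $\omega$}\bigr\}\,.
\end{equation*}
Then $A\cK=\cK$.
Let $X^\parallel_t=I_\cK X_t$ and $X^\perp_t=X_t-X_t^\parallel$.
The process $X^\perp$ is itself a linear system, and the measurements of the sensors in $\omega$ depend on the state only through $X^\perp$.

\emph{Step 2: The covariance of $X^\perp$ is bounded.}
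Every sensor in $\omega$ recurs.
Thus, by Assumption~\ref{A1}\,(iii), the equations $C_{\omega_j}A^ju=0$, for $j\ge1$ with $\omega_j$ not blank, define $\cK$ as a subspace of $\cU$.
Finitely many of them, say those with $j\le m$, suffice.
Consequently, for $u\in\cU$, the vector $(I-I_\cK)A^mu$ is a fixed linear function of the vectors $C_{\omega_j}A^ju$, $j\le m$.

Suppose that the word $\omega_1\cdots\omega_m$ occurs at the times $t+1,\dotsc,t+m$, and take $u=X_t-EX_t$.
The variance of $EX_t$ is bounded by a constant.
Hence $X^\perp_{t+m}$ differs from a linear function of the delivered measurements by a term of bounded variance.
So there is a constant $b$ such that
\begin{equation}\label{E-bounded}
\Cov(X^\perp_t\,|\,\cY_t)\,\preceq\,bI\quad\text{whenever an occurrence of $\omega_1\cdots\omega_m$ ends at $t$.}
\end{equation}
Every time is preceded by such an occurrence, so $\Cov(X_t^\perp\,|\,\cY_t)=O(1)$ for each $t$.
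Since $\trace\hPi_t\ge k$, it follows that $\cK\ne\{0\}$.

\emph{Step 3: The covariance is large in every direction of $\cK$.}
Let $P_t\df\Cov(X_t\,|\,\cY_t,X^\perp_t)$, whose range lies in $\cK$.
Each noise vector is the sum of two independent terms, one of which has covariance $\sigma_wI_\cK$.
For fixed $n$ and large $k$, the last $n$ terms of this kind affect neither $\cY_t$ nor $X_t^\perp$.
Therefore
\begin{equation*}
P_t\,\succeq\,\sigma_w\sum_{j<n}A^jI_\cK(A^j)\transp\,.
\end{equation*}
All the eigenvalues of $A$ on $\cK$ have modulus at least one.
So, as $n\to\infty$, this quadratic form increases to infinity at every unit vector of $\cK$, and does so uniformly by compactness.
Thus $P_t$ fills $\cK$.

\emph{Step 4: The two components decorrelate.}
We claim that for each $t$ and $\delta>0$ there is a constant $b'$ such that, for large $k$,
\begin{equation}\label{E-sandwich}
P_t\,\preceq\,\hPi_t\,\preceq\,(1+\delta)P_t+b'I\,.
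\end{equation}
The first inequality is clear.
Fix $t_0<t$, and for $t_0\le j\le t$ let
\begin{equation*}
\Sigma^\perp_j=\Cov(X^\perp_j\,|\,\cY_j)\,,\qquad \bar\Sigma^\perp_j=\Cov(X^\perp_j\,|\,\cY_j,X^\parallel_{t_0})\,.
\end{equation*}
Both sequences obey the same Riccati recursion on $\cK^\perp$.
Its steps are concave and nondecreasing, and map $0$ to a matrix which is at least $\varepsilon_\circ I$.
Hence, for $\beta\in[0,1]$,
\begin{equation*}
\bar\Sigma^\perp_j\succeq(1-\beta)\Sigma^\perp_j\quad\Longrightarrow\quad
\bar\Sigma^\perp_{j+1}\succeq(1-\beta)\Sigma^\perp_{j+1}+\beta\varepsilon_\circ I\,.
\end{equation*}
Start with $\beta=1$ at time $t_0$.
The same $\beta$ remains valid at each step, and it can be multiplied by $1-\varepsilon_\circ/b$ whenever \eqref{E-bounded} applies.
By recurrence, we may choose $t_0$ so that $\bar\Sigma^\perp_t\succeq(1-\beta)\Sigma^\perp_t$ with $\beta>0$ as small as we wish.

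This inequality says that, given $\cY_t$, the correlation between a linear functional of $X_t^\perp$ and one of $X^\parallel_{t_0}$ is at most $\sqrt\beta$.
That statement is symmetric in the two vectors, so
\begin{equation*}
\Cov(X^\parallel_{t_0}\,|\,\cY_t,X_t^\perp)\,\succeq\,(1-\beta)\Cov(X^\parallel_{t_0}\,|\,\cY_t)\,.
\end{equation*}
Now $X_t-A^{t-t_0}X^\parallel_{t_0}$ is a linear function of $X^\perp_{t_0}$ and of finitely many noise vectors.
By Step~2, its covariance is $O(1)$ under either conditioning.
Two applications of the triangle inequality for standard deviations give, for all $a\in\RR^d$,
\begin{equation*}
\sd(a\transp X_t\,|\,\cY_t)\,\le\,(1-\beta)^{-1/2}\bigl(\sd(a\transp X_t\,|\,\cY_t,X_t^\perp)+\cC\abs{a}\bigr)+\cC\abs{a}\,.
\end{equation*}
Squaring, with $(1-\beta)^{-1}<1+\delta$, yields \eqref{E-sandwich}.

\emph{Step 5: The deliveries in $\omega$ have negligible value.}
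Suppose that $\omega_{t+1}$ is a sensor $q$, and let $P=AP_tA\transp$, which fills $\cK$.
By \eqref{E-unseen} we have $\cT_q(\hPi_t)\succeq P$.
By \eqref{E-sandwich} we have $\Xi(\hPi_t)\preceq(1+\delta)(P+b''I)$ for some constant $b''$.
Since $f$ is concave and nonnegative, $f(s,(1+\delta)\Sigma)\le(1+\delta)f(s,\Sigma)$.
Using (R1) and (R3), we obtain
\begin{equation*}
f\bigl(s,\Xi(\hPi_t)\bigr)-f\bigl(s,\cT_q(\hPi_t)\bigr)\,\le\,(1+\delta)f(s,P+b''I)-f(s,P)\,\le\,\bigl(\cC\delta+o(1)\bigr)\trace\hPi_t\,,
\end{equation*}
with $\cC$ independent of $\delta$.
As $\delta$ is arbitrary,
\begin{equation}\label{E-useless}
f\bigl(s,\Xi(\hPi_t)\bigr)-f\bigl(s,\cT_q(\hPi_t)\bigr)\,=\,o(\trace\hPi_t)\qquad\forall\,s\in\SSp\,.
\end{equation}

\emph{Step 6: Another sensor is better.}
Let $\tau=\trace\hPi_0$, which tends to infinity.
Along a subsequence, $\hPi_0/\tau$ converges to a matrix $\Theta$ of trace one.
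By \eqref{E-sandwich}, $P_0/\tau\to\Theta$ as well, so the range of $\Theta$ lies in $\cK$.
For $t\ge0$, \eqref{E-unseen} gives $A^tP_0(A^t)\transp\preceq\hPi_t\preceq\Xi^t(\hPi_0)$.
Therefore $\hPi_t/\tau\to\Theta_t\df A^t\Theta(A^t)\transp$.

Pick a nonzero $u$ in the range of $\Theta$, and a sensor $q$ that occurs in $\omega$.
By Assumption~\ref{A1}\,(iii) and (iv), there is a sensor $q'$ with $p_{q'}=p_q$ such that $C_{q'}A^tu\ne0$ for all large $t$.
Since $q$ recurs, we can fix $t\ge0$ with $\omega_{t+1}=q$ and $C_{q'}\Theta_{t+1}\ne0$.
With $\Xi=\Xi(\hPi_t)$, we have
\begin{equation*}
\frac{\Xi-\cT_{q'}(\hPi_t)}{\tau}\,\succeq\,
\frac{\Xi C_{q'}\transp C_{q'}\Xi}{\tau\,\norm{C_{q'}\Xi C_{q'}\transp+F_{q'}F_{q'}\transp}}
\,\longrightarrow\,\frac{\Theta_{t+1}C_{q'}\transp C_{q'}\Theta_{t+1}}{\norm{C_{q'}\Theta_{t+1}C_{q'}\transp}}\,.
\end{equation*}
The limit is nonzero, and its range lies in $\cU$, where $\Gamma$ is positive definite.
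So (R2) gives a constant $c>0$ such that $f(s,\Xi)-f(s,\cT_{q'}(\hPi_t))\ge c\tau$ for all $s$ and all large $k$.

The query made at time $t$ is $q$.
We compare it with $q'$, which moves the network in the same way.
By \eqref{E-useless} and the boundedness of $r$,
\begin{equation*}
\Delta_f(Z_t,q)\,\ge\,(c_q+\widehat\cT_qf)(Z_t)-(c_{q'}+\widehat\cT_{q'}f)(Z_t)\,\ge\,\bigl(1-\max_s\lambda(s,q')\bigr)c\tau-o(\tau)\,.
\end{equation*}
But \eqref{E-hyp} gives $\Delta_f(Z_t,q)\le\trace\hPi_t/k=o(\tau)$.
This contradiction completes the proof.
\end{IEEEproof}

\section{The Effect of a Gain Error}\label{S4}

\subsection{A bound for all linear controllers}
For a compactly supported probability measure $\nu$ on $\RR$, let
\begin{equation*}
\theta(\nu)\,\df\,\inf_{z\in\mathbb C}\,\exp\int\log\abs{1-zg}\,\nu(dg)\,\in\,[0,1]\,.
\end{equation*}
Suppose that $\nu$ gives mass at most $\cC a^\alpha$ to every interval of length $a$, for some $\alpha>0$.
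Then $\theta(\nu)>0$.
Indeed, let $\nu$ be supported in $[-m,m]$.
If $\abs{z}\le1/(2m)$, then $\abs{1-zg}\ge1/2$.
Otherwise $\abs{1-zg}\ge\abs{g-\operatorname{Re}(1/z)}/(2m)$, and $\int\log\abs{g-x}\,\nu(dg)$ is bounded below uniformly in $x\in\RR$.

The next lemma says that a packet is worth at most a fixed factor when the gain is uncertain.
Its last step is a classical argument of Bernstein--Walsh type \cite{Ransford}.
It requires no hypotheses on $A$ and $B$.

\begin{lemma}\label{L-degree}
If $\theta(\nu)>0$, then every linear controller satisfies
\begin{equation*}
\int\Exp_g\abs{X_T}^2\,\nu(dg)\,\ge\,\sigma_w\sum_{n=0}^{T-1}\rho(A)^{2n}\,\Exp\bigl[\theta(\nu)^{2N_{T-n-1,n}}\bigr]\,.
\end{equation*}
\end{lemma}

\begin{IEEEproof}
Given $\cH_T$, the state is a linear function of the independent Gaussian variables.
Let $t=T-n-1$, and let $H_j(g)$ be the matrix that multiplies $W_t$ in $X_{t+j+1}$.
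Then $H_0=I$, and
\begin{equation}\label{E-H}
H_j\,=\,AH_{j-1}+gB\sum_{l=1}^{j}\gamma_{t+l}\,G_{t+j,t+l}\,C_{Q_{t+l-1}}H_{l-1}\,.
\end{equation}
The $l$th term vanishes unless there is a delivery at time $t+l$, in which case $N_{t,l-1}<N_{t,j}$.
By induction, $H_n$ is a polynomial of degree at most $N=N_{t,n}$, and $H_n(0)=A^n$.

Choose unit vectors $a,a'$ with $a\transp A^na'=\norm{A^n}\ge\rho(A)^n$.
We may assume that $A^n\neq0$.
Then $a\transp H_n(g)a'=\norm{A^n}\prod_{l\le N}(1-z_lg)$ for some $z_l\in\mathbb C$.
Jensen's inequality gives
\begin{equation*}
\int\norm{H_n}^2\,d\nu\,\ge\,\exp\int\log\abs{a\transp H_na'}^2\,d\nu\,\ge\,\rho(A)^{2n}\theta(\nu)^{2N}\,.
\end{equation*}
The vector $W_t$ contributes at least $\sigma_w\norm{H_n(g)}^2$ to the conditional second moment of $X_T$.
Summing over $n$ and taking expectations completes the proof.
\end{IEEEproof}

\subsection{Loss of the gain margin}
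We need one more lemma, which carries Theorem~\ref{T-rare} over to schedulers that are only optimal, or nearly optimal, on average.

\begin{lemma}\label{L-drought}
Grant Assumption~\ref{A1}.
Let $f$ be regular, $(\mu,v)$ a mode, $\ell=\ell(v)$, and $\eta>0$.
There exist constants $k_1$ and $c_1>0$ such that, for every $n\ge0$ and every scheduler with $\bar\Delta_f\le c_1(\abs{\mu}^2\ell)^n$,
\begin{equation*}
\limsup_{T\to\infty}\,\frac1T\sum_{t<T}\Prob\bigl(N_{t,n}\le\eta n+k_1\bigr)\,\ge\,\frac{h_\circ}{2}\,\ell^n\,.
\end{equation*}
\end{lemma}

\begin{IEEEproof}
Take $k$ from Theorem~\ref{T-rare}, and set $j_0=\lceil k/\sigma_w\rceil$ and $k_1=k+j_0$.
Write $\Delta_j=\Delta_f(Z_j,Q_j)$.
Fix $t$, and let $\varsigma$ be the first $j\ge j_0$ with $\Delta_{t+j}>\trace\hPi_{t+j}/k$.

On $D_{t,n}\cap\{\varsigma\ge n\}$, the bound \eqref{E-growth} shows that \eqref{E-hyp} holds at the times $t+j_0,\dotsc,t+n-1$.
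Hence $N_{t,n}\le\eta n+k_1$ on this event.
On $D_{t,j}\cap\{\varsigma=j\}$, the same bound gives $\Delta_{t+j}\ge\sigma_w\abs{\mu}^{2j-2}/k$.
We stop the submartingale of Lemma~\ref{L-outage} at $\varsigma\wedge n$ and use Markov's inequality to obtain
\begin{align*}
h_\circ&\,\le\,\ell^{-n}\Prob\bigl(D_{t,n}\cap\{\varsigma\ge n\}\bigr)+\sum_{j<n}\ell^{-j}\Prob\bigl(D_{t,j}\cap\{\varsigma=j\}\bigr)\\
&\,\le\,\ell^{-n}\Prob\bigl(N_{t,n}\le\eta n+k_1\bigr)+\frac{k\abs{\mu}^2}{\sigma_w}\sum_{j<n}(\abs{\mu}^2\ell)^{-j}\,\Exp[\Delta_{t+j}]\,.
\end{align*}
Average over $t<T-n$, and let $T\to\infty$ along a sequence that realizes the lower limit in $\bar\Delta_f$.
Since $\abs{\mu}^2\ell<1$, the last term contributes at most $\cC(\abs{\mu}^2\ell)^{-n}\bar\Delta_f$, where $\cC$ depends on neither $n$ nor the scheduler.
We take $c_1=h_\circ/(2\cC)$.
\end{IEEEproof}

The main result is the following.

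\begin{theorem}\label{T-main}
Grant Assumption~\ref{A1}, and suppose that some mode $(\mu,v)$ satisfies
\begin{equation}\label{E-fragile}
\rho(A)^2\,\ell(v)\,>\,1\,.
\end{equation}
\begin{itemize}
\item[(a)] Consider a linear controller whose scheduler is that of some optimal linear controller, or is a rolling horizon scheduler of order at least $d$.
Then the set $\{g\in\RR\colon J(g)<\infty\}$ has Hausdorff dimension zero.
In particular, no optimal linear controller is robust.
\item[(b)] Let $\nu$ be the uniform distribution on an interval of positive length, and let
\begin{equation*}
0\,<\,\kappa\,<\,\kappa^*\,\df\,\frac{\log\bigl(\rho(A)^2\ell(v)\bigr)}{-\log\bigl(\abs{\mu}^2\ell(v)\bigr)}\,.
\end{equation*}
There exists $c>0$ such that, for all $\epsilon\in(0,1]$, every linear controller with $J(1)\le J^*+\epsilon$ satisfies $J(\nu)\ge c\,\epsilon^{-\kappa}$.
\end{itemize}
\end{theorem}

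\begin{IEEEproof}
Write $\rho=\rho(A)$ and $\ell=\ell(v)$.
Let $\nu$ be any measure with $\theta=\theta(\nu)>0$, let $f$ be regular, and let $\eta>0$.
Keep the $n$th term in Lemma~\ref{L-degree}, average over time, and apply Lemma~\ref{L-drought}.
Since $R\succ0$, we obtain
\begin{equation}\label{E-key}
J(\nu)\,\ge\,c_2\bigl(\rho^2\ell\,\theta^{2\eta}\bigr)^n\qquad\text{whenever }\ \bar\Delta_f\le c_1(\abs{\mu}^2\ell)^n\,,
\end{equation}
where $c_2>0$ depends on neither $n$ nor the controller.

In part (a), Theorem~\ref{T-bellman}\,(a) and Lemma~\ref{L-regular} show that $\bar\Delta_f=0$ for a regular $f$.
Choose $\eta$ with $\rho^2\ell\theta^{2\eta}>1$, and let $n\to\infty$ in \eqref{E-key}.
This gives $J(\nu)=\infty$ for every $\nu$ with $\theta(\nu)>0$.
The set $\{g\colon J(g)<\infty\}$ is the union over $m\in\NN$ of the sets
\begin{equation*}
\mathcal G_m\,\df\,\bigl\{g\in[-m,m]\colon \textstyle\sup_TJ_T(g)\le m\bigr\}\,,
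\end{equation*}
which are compact by Fatou's lemma.
Suppose that some $\mathcal G_m$ has positive dimension.
By Frostman's lemma \cite[Theorem~8.8]{Mattila}, it carries a probability measure $\nu$ that gives mass at most $\cC a^\alpha$ to intervals of length $a$, for some $\alpha>0$.
Then $\theta(\nu)>0$ and $J(\nu)\le m$, which is a contradiction.
This proves (a).

In part (b), we have $\bar\Delta_{f^*}\le\epsilon$.
Choose $\eta$ with $\rho^2\ell\theta^{2\eta}\ge(\abs{\mu}^2\ell)^{-\kappa}$.
If $\epsilon\le c_1$, apply \eqref{E-key} with the largest $n$ for which $\epsilon\le c_1(\abs{\mu}^2\ell)^n$.
This gives $J(\nu)\ge c_2(c_1\abs{\mu}^2\ell/\epsilon)^\kappa$.
If $\epsilon>c_1$, the bound $J(\nu)\ge\trace(R\Sigma_w)$ suffices.
\end{IEEEproof}

\begin{remark}
The requirement $\abs{\mu}^2\ell(v)<1$ for stabilizability pairs the growth of each mode with its own outage rate.
Condition \eqref{E-fragile} pairs the fastest growth with the worst outage rate, although these belong to different modes.
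The mode $v$ may even be a random walk, for which every loss rate below one is acceptable in the nominal problem.
This is the case in \eqref{E-example}, where $\rho(A)^2\ell(v)=2$ and $\kappa^*=1$.
That system is stabilizable by Corollary~\ref{C-static} below.
\end{remark}

\subsection{Restoring a margin}
We show next that the margin is lost because of optimality, and that the plant and the network do not force this.

\begin{lemma}\label{L-robust}
Consider a controller $U_t=-K^*\widehat X_t$, where $\widehat X_t$ obeys \eqref{E-filter} with uniformly bounded $\cH_t$-measurable gains $L_t$ that vanish after a loss.
Suppose that, for some $m\in\NN$,
\begin{equation*}
\Exp\bigl[\norm{\Phi_{t+m,t}}^2\bigm|\cH_t\bigr]\,\le\,\tfrac12\qquad\text{for all multiples $t$ of $m$.}
\end{equation*}
Then the controller is robust.
\end{lemma}

\begin{IEEEproof}
Let $e_t=X_t-\widehat X_t$.
Apart from noise, the nominal closed loop is
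\begin{equation*}
e_{t+1}=\Phi_{t+1,t}e_t\,,\qquad X_{t+1}=(A-BK^*)X_t+BK^*e_t\,.
\end{equation*}
Uniformly over multiples $t$ of $m$, the conditional $L^2$ norm of $\Phi_{t+j,t}$ decays geometrically in $j$.
Since $A-BK^*$ is stable, there is a multiple $m'$ of $m$ such that the $m'$-step transition matrix of $(e,X)$ from such a time has conditional $L^2$ norm at most $1/4$.
This matrix is a product of $m'$ uniformly bounded factors.
A perturbation of size $\delta$ changes each factor by $O(\delta)$, and leaves the law of the queries and gains unchanged.
For small $\delta$, the norm is therefore at most $1/2$.
The noise enters with bounded coefficients, so the second moments remain bounded.
\end{IEEEproof}

The remedy below is covariance resetting, a device familiar from adaptive control \cite{GoodwinSin}.

\begin{theorem}\label{T-reset}
Under Assumption~\ref{A1}\,(i) and (ii), for every $\epsilon>0$ there exists a robust linear controller with $J(1)\le J^*+\epsilon$.
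\end{theorem}

\begin{IEEEproof}
Let $n\in\NN$ and $a=\sqrt n$.
By Theorem~\ref{T-bellman}\,(b), there is $m\in[n,2n]$ such that $\Exp[\trace\hPi_m]\le\cC_1$ under $q^*$ from every initial state $(s,aI)$, where $\cC_1$ does not depend on $n$.
Take $n$ so large that $a\ge2\cC_1$.
Run the controller of Theorem~\ref{T-bellman}\,(a), but at each multiple of $m$ replace the covariance by $aI$, keeping the estimate.
The gains then take finitely many values.

Consider one block, with time counted from its start, and let $\hPi_j$ be the covariance computed by the controller.
The nominal error is $e_j=\Phi_{j,0}e_0+\tilde e_j$, where $\tilde e_j$ is produced by the noise in the block.
Given the history of the network, $a\Phi_{j,0}\Phi_{j,0}\transp+\Cov(\tilde e_j)=\hPi_j$.
Hence the conditional mean of $\norm{\Phi_{m,0}}^2$ is at most $\cC_1/a\le1/2$, and the controller is robust by Lemma~\ref{L-robust}.

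Given also $e_0$, the second moment matrix of $e_j$ is at most $(1+\abs{e_0}^2/a)\hPi_j$.
Thus $\Exp\abs{e_m}^2\le\cC_1+\frac12\Exp\abs{e_0}^2$, and the mean square error at the start of a block has upper limit at most $2\cC_1$.
By \eqref{E-square} and \eqref{E-tele},
\begin{equation*}
J(1)\,\le\,\trace(\Pi^*\Sigma_w)+\Bigl(1+\frac{2\cC_1}{a}\Bigr)\Bigl(\varrho^*+\frac{\max_sf^*(s,aI)}{m}\Bigr)\,=\,J^*+O(n^{-1/2})\,,
\end{equation*}
which completes the proof.
\end{IEEEproof}

Under the hypotheses of Theorem~\ref{T-main}, the infimum of the cost over robust linear controllers is therefore $J^*$, and it is not attained.

\section{Decoupled Plants}\label{S5}
We say that the system consists of \emph{decoupled plants} if the following hold.
The matrices $A$, $\Sigma_w$, and $\Sigma_0$ are block diagonal, with blocks indexed by $i\in\QSp$.
Each block $A_i$ has spectral radius $\rho_i\ge1$.
Finally, $C_ix=\bar C_ix^{(i)}$, where $x^{(i)}$ is the $i$th block of $x$, and $\bar C_i$ has full column rank.
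Then $\ker C_i$ is invariant under $A$, so Assumption~\ref{A1}\,(iii) holds.
Part (iv) holds if $p_q$ does not depend on $q$.

\subsection{The exact threshold}

\begin{theorem}\label{T-exact}
Consider decoupled plants under Assumption~\ref{A1}\,(i) and (ii).
Suppose that $p_q=p$ for all $q$, and that some sensor $i_\circ$ has the largest loss rate in every network state.
Let $\bar\ell$ be the spectral radius of the matrix $[\lambda(s,i_\circ)p(s,s')]_{s,s'}$.
If $\rho(A)^2\bar\ell<1$, then the optimal controller of Theorem~\ref{T-bellman}\,(a) is robust.
If $\rho(A)^2\bar\ell\ge1$, then no optimal linear controller is robust.
\end{theorem}

\begin{IEEEproof}
A mode of the block $A_{i_\circ}$ has outage rate $\bar\ell$.
Suppose that $\rho(A)^2\bar\ell\ge1$, and apply an optimal controller to the plant with matrix $(1+\delta)A$, where $\delta>0$.
Lemma~\ref{L-drought} concerns only the scheduler, while Lemma~\ref{L-degree} applies to the new plant.
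So the proof of Theorem~\ref{T-main}\,(a) shows that the cost is infinite for almost every $g$, and the controller is not robust.

Now let $\rho(A)^2\bar\ell<1$.
We verify the hypotheses of Lemma~\ref{L-robust}.
The covariance is block diagonal.
When sensor $i$ delivers at time $t$, the $i$th block of $\hPi_t$ is at most $(\bar C_i\transp(F_iF_i\transp)^{-1}\bar C_i)^{-1}$, and $L_t=\hPi_tC_i\transp(F_iF_i\transp)^{-1}$.
Thus the gains are bounded.

Let $\ell_\zeta$ be the spectral radius of $[(\lambda(s,i_\circ)+\zeta)p(s,s')]_{s,s'}$.
Choose $\hat\rho>\rho(A)$, $a>1$, and $\zeta\in(0,1)$ such that $\hat\rho^{2a}\ell_\zeta<1$.
For some $\cC_2\ge1$, we have
\begin{equation*}
\norm{\Phi_{t+n,t}}\,\le\,\cC_2^{N_{t,n}+1}\hat\rho^{\,n}\,,\qquad\Exp\bigl[\zeta^{N_{t,n}}\bigm|\cH_t\bigr]\,\le\,\cC\,\ell_\zeta^n\,.
\end{equation*}
Choose $\eta>0$ such that $\beta\df(\cC_2^{2a}/\zeta)^\eta\hat\rho^{2a}\ell_\zeta<1$, and take $k$ from Theorem~\ref{T-rare} with $f=f^*$.
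Call a time $j$ \emph{good} if $\trace\hPi_j<k$, and let $\Omega_{t,n}$ be the event that none of $t,\dotsc,t+n-1$ is good.
The residuals vanish under $q^*$, so $N_{t,n}\le\eta n+k$ on $\Omega_{t,n}$.
It follows that
\begin{equation}\label{E-excursion}
\Exp\bigl[(1+\norm{\Phi_{t+n,t}}^{2a})\indic{\Omega_{t,n}}\bigm|\cH_t\bigr]\,\le\,\cC\beta^n\,.
\end{equation}

Let $m$ be the number of good times among $t,\dotsc,t+n-1$.
Let $t'$ be the successor of the last of them, with $t'=t$ if $m=0$.
By \eqref{E-contract}, we always have $\Phi_{j,j-1}\hPi_{j-1}\Phi_{j,j-1}\transp\preceq\hPi_j$, and the right-hand side can be multiplied by $1-\varepsilon_\circ/k$ if $j$ is good.
Since $\hPi_t\succeq\varepsilon_\circ I$, this gives
\begin{equation*}
\norm{\Phi_{t',t}}^2\,\le\,\cC(1-\varepsilon_\circ/k)^m\,.
\end{equation*}
Summing \eqref{E-excursion} over the possible values of $t'$ gives $\Exp[\norm{\Phi_{t+n,t'}}^{2a}\,|\,\cH_t]\le\cC$.
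If $m\le m_0$, then at least $(n-m_0)/(m_0+1)$ consecutive times are not good.
By \eqref{E-excursion}, this has conditional probability at most $\cC n\beta^{(n-m_0)/(m_0+1)}$.
So $m\to\infty$ in conditional probability as $n\to\infty$, uniformly in $t$ and in the history.
H\"older's inequality now shows that $\Exp[\norm{\Phi_{t+n,t}}^2\,|\,\cH_t]\to0$ uniformly, as required.
\end{IEEEproof}

\begin{corollary}\label{C-static}
Consider decoupled plants with $(A,B)$ stabilizable, and a static network with loss rates $\lambda_i\in(0,1)$.
Then $J^*<\infty$ if and only if $\max_i\rho_i^2\lambda_i<1$.
In that case, a robust optimal linear controller exists if and only if
\begin{equation}\label{E-cube}
\Bigl(\max_i\rho_i^2\Bigr)\Bigl(\max_i\lambda_i\Bigr)\,<\,1\,.
\end{equation}
\end{corollary}

\begin{IEEEproof}
In view of Lemma~\ref{L-outage} and Theorem~\ref{T-exact}, we only need to show that $\max_i\rho_i^2\lambda_i<1$ implies $J^*<\infty$.
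Number the plants so that $\rho_1\ge\rho_2\ge\dotsb$.
In each block of $n$ steps, query the sensors in this order, each until it delivers, and then query arbitrarily.
The probability that sensor $i$ does not deliver in a block is at most $\cC n^{\abs{\QSp}}(\max_{j\le i}\lambda_j)^n$.
For $j\le i$ we have $\rho_i^2\lambda_j\le\rho_j^2\lambda_j<1$.
So, for large $n$, this probability times $\norm{A_i^n}^2$ is at most $1/2$.
A delivery brings the covariance of plant $i$ below a constant, and therefore $\sup_t\Exp[\trace\hPi_t]<\infty$.
By \eqref{E-square}, the input $U_t=-K^*\widehat X_t$ has finite cost.
\end{IEEEproof}

\begin{remark}
There is thus a second critical surface inside the stabilizable region studied in \cite{HCA}.
The two coincide exactly when all the $\rho_i$ are equal, which is the case in the diagonal example of that paper.
Inequality \eqref{E-cube} appears in \cite{WuDing}, for sensors that transmit local estimates, as a sufficient condition for the existence of a stationary optimal policy.
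\end{remark}

\subsection{The best achievable margins}
We finally drop optimality and ask which gain errors can be tolerated at all.
Suppose that $B$ is block diagonal with invertible blocks $B_i$.
Let plant $i$ have its own unknown gain $g_i\in[g_i^-,g_i^+]$, where $0<g_i^-<g_i^+$.
For a probability vector $\pi$ on $\QSp$, define
\begin{equation*}
\theta_i\,\df\,\frac{\sqrt{g_i^+}-\sqrt{g_i^-}}{\sqrt{g_i^+}+\sqrt{g_i^-}}\,,\qquad
\phi_\pi(s,q)\,\df\,\lambda(s,q)+\bigl(1-\lambda(s,q)\bigr)\theta_q^{2\pi_q}\,,
\end{equation*}
and let
\begin{equation*}
\Lambda\,\df\,\max_\pi\ \spr(\phi_\pi)\prod_i\rho_i^{2\pi_i}\,.
\end{equation*}
The maximum exists because $\spr$ is continuous, by the last claim of Lemma~\ref{L-perron}.

\begin{theorem}\label{T-best}
Consider decoupled plants with $B$ as above, and any network that satisfies Assumption~\ref{A1}\,(ii).
There exists a linear controller under which $\Exp\abs{X_t}^2$ is bounded, uniformly in $t$ and in the gains $g_i\in[g_i^-,g_i^+]$, if and only if $\Lambda<1$.
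\end{theorem}

\begin{IEEEproof}
We begin with necessity.
Let $N^i_{t,n}$ count the deliveries of sensor $i$.
Let $\nu_i$ be the law under which $y=1/g_i$ has the arcsine distribution on $[a,b]=[1/g_i^+,1/g_i^-]$.
This is the equilibrium measure of $[a,b]$, so by \cite{Ransford},
\begin{equation*}
\min_{z\in\mathbb C}\,\Exp\log\abs{y-z}\,=\,\log\frac{b-a}{4}\,,\qquad\Exp\log y\,=\,\log\frac{(\sqrt a+\sqrt b)^2}{4}\,.
\end{equation*}
Since $\abs{1-zg_i}=\abs{y-z}/y$, we obtain $\theta(\nu_i)=\theta_i$.

Fix the other gains, and consider the $i$th block column of $H_j$ in \eqref{E-H}, with $gB$ replaced by $\operatorname{diag}(g_lB_l)$.
By induction, its $i$th block has degree at most $N^i_{t,j}$ in $g_i$, and its other blocks vanish or have degree less than $N^i_{t,j}$.
The $i$th block equals $A_i^j$ at $g_i=0$.
As in Lemma~\ref{L-degree}, it follows that
\begin{equation*}
\int\Exp\abs{X_T}^2\,d\nu_i\,\ge\,\sigma_w\sum_{n<T}\rho_i^{2n}\,\Exp\bigl[\theta_i^{2N^i_{T-n-1,n}}\bigr]\,.
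\end{equation*}
Average these inequalities with the maximizing weights $\pi_i$, and bound the arithmetic mean from below by the geometric mean.
Iterating \eqref{E-perron} gives $\Exp\bigl[\prod_i\theta_i^{2\pi_iN^i_{t,n}}\bigr]\ge h_\circ\spr(\phi_\pi)^n$.
Hence $\sum_n\Lambda^n<\infty$, that is, $\Lambda<1$.

For sufficiency, choose $\hat\rho_i>\rho_i$ and $\hat\theta_i\in(\theta_i,1)$ such that the corresponding quantities $\hat\phi_\pi$ and $\hat\Lambda$ satisfy $\hat\Lambda<1$.
The controller restarts every $n$ steps, where $n$ is chosen below.
When sensor $i$ delivers at time $t$, for the $j$th time since the restart, we apply
\begin{equation*}
U^{(i)}_t\,=\,-z_{i,j}\,B_i^{-1}A_i\bar C_i^{\dagger}\,Y_t\,.
\end{equation*}
All other inputs are zero.
Apart from noise, this multiplies the state of plant $i$ by $(1-z_{i,j}g_i)A_i$.
As in Chebyshev iteration, let $1/z_{i,j}$ cycle through the zeros of the Chebyshev polynomial of degree $l$ for $[g_i^-,g_i^+]$.
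On this interval, the product of the factors $1-z_{i,j}g_i$ over one cycle has modulus at most $2\theta_i^l$, which is less than $\hat\theta_i^{\,l}$ for a large fixed $l$.

Let $N^i_j$ be the number of deliveries of sensor $i$ in the first $j$ steps after the restart, and put
\begin{equation*}
\xi_i(j)\,\df\,j\log\hat\rho_i^2+N^i_j\log\hat\theta_i^2\,.
\end{equation*}
The transition matrix of plant $i$ over the $n$ steps that use these deliveries has squared norm at most $\cC e^{\xi_i(n)}$, with $\cC$ independent of $n$ and $g_i$.
It therefore suffices to find a scheduler for which $\Exp[\max_ie^{\xi_i(n)}]\to0$ along a sequence of values of $n$, for every initial network state.
For a large such $n$, each block is then a contraction in mean square, and adds noise of bounded variance.

Let $\mathcal V_j\df\bigl(\sum_ie^{\xi_i(j)/K}\bigr)^K\ge\max_ie^{\xi_i(j)}$.
At each multiple $j$ of $m$, set $\pi_i$ proportional to $e^{\xi_i(j)/K}$.
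For the next $m$ steps, use a minimizer in \eqref{E-perron} for $\hat\phi_\pi$.
The increments $\delta_i=\xi_i(j+m)-\xi_i(j)$ are bounded by $\cC m$, so Hoeffding's lemma gives
\begin{equation*}
\frac{\mathcal V_{j+m}}{\mathcal V_j}\,=\,\Bigl(\sum_i\pi_ie^{\delta_i/K}\Bigr)^K\,\le\,\exp\Bigl(\sum_i\pi_i\delta_i+\frac{\cC m^2}{K}\Bigr)\,.
\end{equation*}
By \eqref{E-perron}, the conditional mean of the right-hand side is at most $h_\circ^{-1}\hat\Lambda^me^{\cC m^2/K}$.
This is less than one if we take first $m$ and then $K$ large.
Hence $\Exp[\mathcal V_n]\to0$ along multiples of $m$, and the proof is complete.
\end{IEEEproof}

\begin{remark}
For one plant and a static network, the condition reads $\rho^2\bigl(\lambda+(1-\lambda)\theta^2\bigr)<1$.
As $\theta\to0$ it becomes the threshold of \cite{Sinopoli}, and as $\lambda\to0$ it becomes the classical optimal gain margin of a first order plant \cite{KhT}.
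Expressions of a similar form arise for known plants on lossy Gaussian channels \cite{XuMoXie}, where the power constraint limits what one packet can do.
\end{remark}

\begin{remark}
In example \eqref{E-example}, the interval $[1/2,2]$ gives $\theta_1=\theta_2=1/3$.
With $\pi_2=x$, the second query contributes $0.1\cdot4^x+0.9\cdot(4/9)^x$.
This convex function equals $1$ at $x=0$ and $0.8$ at $x=1$, so it is less than one on $(0,1]$.
At $x=0$ the first query contributes $5/9$.
Thus $\Lambda<1$, as claimed in the introduction.
\end{remark}

\section{Conclusion}\label{S6}
Under Assumption~\ref{A1}, an optimal scheduler collects packets with vanishing frequency while its covariance is large.
This is efficient when the model is exact, but when the gain is uncertain each packet can only reduce the state by a bounded factor.
Under \eqref{E-fragile}, the result is that no optimal linear controller has a gain margin, although controllers of nearly the same cost do.

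Several questions remain open.
For coupled plants, we have shown only that \eqref{E-fragile} is sufficient for the loss of the margin.
We have not shown that the exponent $\kappa^*$ is sharp.
Resonant plants and networks that violate Assumption~\ref{A1}\,(iv) are not covered by Theorem~\ref{T-main}, and neither are controllers that adapt to the measured values.

\begin{thebibliography}{99}

\bibitem{Sinopoli}
B.~Sinopoli, L.~Schenato, M.~Franceschetti, K.~Poolla, M.~I. Jordan, and S.~S. Sastry, ``Kalman filtering with intermittent observations,'' \emph{IEEE Trans. Automat. Control}, vol.~49, no.~9, pp. 1453--1464, 2004.

\bibitem{MoSinopoli}
Y.~Mo and B.~Sinopoli, ``Towards finding the critical value for Kalman filtering with intermittent observations,'' arXiv:1005.2442, 2010.

\bibitem{ParkSahai}
S.~Y. Park and A.~Sahai, ``Intermittent Kalman filtering: Eigenvalue cycles and nonuniform sampling,'' arXiv:1308.6107, 2013.

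\bibitem{Marelli}
D.~Marelli, T.~Sui, E.~Rohr, and M.~Fu, ``Stability of Kalman filtering with a random measurement equation: Application to sensor scheduling with intermittent observations,'' arXiv:1806.08098, 2018.

\bibitem{Liu}
W.~Liu, D.~E. Quevedo, K.~H. Johansson, B.~Vucetic, and Y.~Li, ``Stability conditions for remote state estimation of multiple systems over multiple Markov fading channels,'' arXiv:2104.04181, 2021.

\bibitem{WuAra}
W.~Wu and A.~Arapostathis, ``Optimal sensor querying: General Markovian and LQG models with controlled observations,'' \emph{IEEE Trans. Automat. Control}, vol.~53, no.~6, pp. 1392--1405, 2008.

\bibitem{HCA}
H.~Hmedi, J.~Carroll, and A.~Arapostathis, ``Optimal sensor scheduling under intermittent observations subject to network dynamics,'' arXiv:1912.07107, 2019.

\bibitem{WuDing}
S.~Wu, K.~Ding, P.~Cheng, and L.~Shi, ``Optimal scheduling of multiple sensors over lossy and bandwidth limited channels,'' arXiv:1804.05618, 2018.

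\bibitem{Doyle}
J.~C. Doyle, ``Guaranteed margins for LQG regulators,'' \emph{IEEE Trans. Automat. Control}, vol.~23, no.~4, pp. 756--757, 1978.

\bibitem{Lee}
B.~D. Lee, A.~Tsiamis, N.~Matni, M.~Morari, and J.~Lygeros, ``The fragility of learning LQG controllers,'' arXiv:2604.24442, 2026.

\bibitem{Tannenbaum}
A.~Tannenbaum, ``Feedback stabilization of linear dynamical plants with uncertainty in the gain factor,'' \emph{Internat. J. Control}, vol.~32, no.~1, pp. 1--16, 1980.

\bibitem{KhT}
P.~P. Khargonekar and A.~Tannenbaum, ``Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty,'' \emph{IEEE Trans. Automat. Control}, vol.~30, no.~10, pp. 1005--1013, 1985.

\bibitem{UPS}
V.~Ugrinovskii, I.~R. Petersen, and I.~Shames, ``A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions,'' arXiv:2305.06593, 2023.

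\bibitem{OkanoIshii}
K.~Okano and H.~Ishii, ``Data rate limitations for stabilization of uncertain systems over lossy channels,'' arXiv:1201.1170, 2012.

\bibitem{Everest}
G.~Everest, A.~van~der Poorten, I.~Shparlinski, and T.~Ward, \emph{Recurrence Sequences}. American Mathematical Society, 2003.

\bibitem{HM}
R.~A. Howard and J.~E. Matheson, ``Risk-sensitive Markov decision processes,'' \emph{Management Sci.}, vol.~18, no.~7, pp. 356--369, 1972.

\bibitem{Ransford}
T.~Ransford, \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.

\bibitem{Mattila}
P.~Mattila, \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press, 1995.

\bibitem{GoodwinSin}
G.~C. Goodwin and K.~S. Sin, \emph{Adaptive Filtering Prediction and Control}. Prentice-Hall, 1984.

\bibitem{XuMoXie}
L.~Xu, Y.~Mo, and L.~Xie, ``Mean square stabilization of vector LTI systems over power constrained lossy channels,'' arXiv:1510.08999, 2015.

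\end{thebibliography}

\end{document}
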